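# Existence of derivative processes for jump diffusions with unknown Lévy measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic distributions of estimated expected functionals can be obtained from a derivative of the underlying process with respect to its parameter, taken in $L^q$ for the supremum norm. We ask when such a derivative exists if the Lévy measure depends on the parameter and every coupling is allowed. For smooth dominated families of real Lévy processes with a Brownian part, we give a necessary and sufficient condition. For an unknown jump intensity, it is an integral test on the reciprocal hazard rate of the Lévy measure. Adapted couplings obey a strictly stronger test, so some models have a derivative process only under couplings that look into the future. We also construct a pure jump model that has no derivative process, but acquires one when an independent Brownian motion is added.

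## 1 Introduction

Let $\Theta$ be a compact interval, let $E=\mathbb R\setminus\{0\}$, and let $P_\theta$ be the law on $\mathbb D=\mathbb D([0,1])$ of the Lévy process

$$
X_t=\mu(\theta)t+\sigma(\theta)W_t+\int_0^t\!\!\int_E z\,\widetilde N(ds,dz),\qquad \widetilde N=N-ds\,\nu_\theta(dz). \tag{1.1}
$$

To find the limit law of a plug-in estimator of $H(\theta)=\int h\,dP_\theta$, Shimizu [14] uses a *derivative process* $Y^\theta\in L^q$, $q>1$. It is defined by his condition A4($q$):

$$
\sup_\theta\Big(\mathbb E\sup_{t\le1}|X_t^{\theta+u}-X_t^\theta-uY_t^\theta|^q\Big)^{1/q}=o(|u|),\qquad u\to0. \tag{1.2}
$$

He constructs $Y^\theta$ when the Lévy measure is "essentially known". In his Remark 4.2 he argues that it is unavailable otherwise, since the joint law of $(X^{\theta+u},X^\theta)$ is not given. His example is a Poisson process with unknown intensity.

However, $H$ depends only on the laws $P_\theta$. We are therefore free to use any *realization*, that is, any family of processes $X^\theta\sim P_\theta$ on one probability space. For example, let $(T_i,\zeta_i)$ be the points of a unit Poisson measure on $[0,1]\times(0,\infty)$. Then

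$$
X_t^\theta=\sum_{T_i\le t}(\log\theta-\log\zeta_i)_+
$$

is a compound Poisson process with intensity $\theta$ and standard exponential jumps. It satisfies (1.2), with $Y^\theta_t$ equal to the number of jumps up to time $t$ divided by $\theta$. This suggests our question: **for which Lévy measures does some realization have a derivative process?**

For real random variables, the derivative of the quantile coupling is classical; see Suri [15] and, for curves of measures, Ambrosio *et al.* [2]. Glasserman and Liu [8] develop pathwise derivative estimators for Lévy-driven models and their approximations. Derivatives of the laws, which involve no coupling, are studied by Last [11] and, for terminal values, by Autran [4]. González Cázares *et al.* [9] estimate the supremum distance between two Lévy processes under thinning and comonotonic couplings. Lim and Ooi [13] prove that a Lévy coupling is optimal for the quadratic cost among all immersion couplings. These works do not give a criterion for (1.2) over all couplings, and we shall see that immersion couplings do not suffice.

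We state the answer here for an unknown intensity, $\nu_\theta=\theta\nu$. Let $U$ be the tail of $\nu$, let $n$ be the density of its absolutely continuous part, and put $m=U/n$. If $\sigma>0$, or if the jumps have finite variation, a derivative process exists if and only if

$$
n>0\ \text{ a.e. on }\{U>0\},\qquad \int_{\{m>\epsilon\}}m^q\,n\,dz<\infty\quad\text{for every }\epsilon>0. \tag{1.3}
$$

An adapted one exists if and only if, in addition,

$$
\int_{\{m\le1\}}m^2\,n\,dz<\infty. \tag{1.4}
$$

Condition (1.4) is what allows the velocities of the small jumps to be summed as a martingale. The main work is to dispense with it by cancelling the divergent sum against an anticipating perturbation of $W$.

We treat real processes and a scalar parameter. When $\sigma=0$ and the jumps have infinite variation, we characterize only adapted realizations. Example 5.4 shows that (1.3) is then no longer sufficient.

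Section 2 states the results and proves necessity. Sections 3 and 4 construct the adapted and the anticipating derivative processes. Section 5 contains examples.

We use the following notation.

- The exponent $q\in(1,\infty)$ is fixed. A dot denotes $\partial_\theta$, and $A\lesssim B$ means $A\le cB$ with $c$ depending only on the model and $q$.
- $\|x\|=\sup_t|x_t|$ and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The Banach space of càdlàg processes with this norm, adapted or not, is $\mathcal S^q$. Thus (1.2) says that $\theta\mapsto X^\theta$ is $C^1$ in $\mathcal S^q$.
- $\mathbf 1_t$ is the path $\mathbf 1_{[t,1]}$, and $N(g)=\int g\,dN$.
- We use the standard moment bounds for deterministic $g$ (see, e.g., Kunita [10]):

$$
\|N(|g|)\|_r\lesssim\|g\|_{L^1}+\|g\|_{L^r}\ \ (r\ge1),\qquad
\Big\|\int g\,\mathbf 1_t\,d\widetilde N\Big\|_r\lesssim
\begin{cases}\|g\|_{L^2}+\|g\|_{L^r},&r\ge2,\\ \|g\|_{L^r},&1<r\le2.\end{cases} \tag{1.5}
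$$

## 2 Fundamental conditions for derivative processes

### 2.1 Main results in general formulation

The following two assumptions hold throughout.

**A1.** The functions $\mu$ and $\sigma\ge0$ are $C^1$. There is a Radon measure $\nu$ on $E$ with $\nu_\theta=p_\theta\nu$, where $p_\theta(z)>0$ is Borel in $z$ and $C^1$ in $\theta$.

Put $f_\theta=\dot p_\theta/p_\theta$, $F=\sup_\theta|f_\theta|$ and $\bar p=\sup_\theta p_\theta$.

**A2.** $F(z)\lesssim|z|^{-1/2}$ for $|z|\le1$, and
$$
\int_{|z|\le1}z^2(1+F^2)\bar p\,d\nu+\int_{|z|>1}|z|^q(1+F)\bar p\,d\nu<\infty.
$$

Let $U_\theta(z)$ be $\nu_\theta((z,\infty))$ for $z>0$ and $\nu_\theta((-\infty,z))$ for $z<0$. Let $n$ be the density of the absolutely continuous part of $\nu$, in a version that vanishes on a Lebesgue null set carrying the singular part. Define the *flux* and the *velocity* of the jump sizes by

$$
J_\theta(z)=\operatorname{sgn}(z)\,\dot U_\theta(z),\qquad v_\theta=\frac{J_\theta}{p_\theta n}\mathbf 1_{\{n>0\}},\qquad v_\theta(0)=0.
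$$

Both are continuous in $\theta$ for each $z$. Set

$$
I_\epsilon(\theta)=\int(|v_\theta|-\epsilon)_+^q\,d\nu_\theta,\qquad K(\theta)=\int(v_\theta^2\wedge1)\,d\nu_\theta.
$$

We consider three conditions.

**B1.** For each $\theta$, $J_\theta=0$ Lebesgue-a.e. on $\{n=0\}$, and $I_\epsilon(\theta)<\infty$ for every $\epsilon>0$.

**B2.** Every $I_\epsilon$ is continuous on $\Theta$.

**B3.** $K$ is finite and continuous on $\Theta$.

A realization is *adapted* if all $X^\theta$ are Lévy processes for a common filtration. A derivative process is *proper* if, for each $\theta$, almost surely $Y^\theta$ jumps only when $X^\theta$ does.

**Theorem 2.1.**

1. If a realization is differentiable in $\mathcal S^q$ at a point $\theta$, then B1 holds at $\theta$. If it is also adapted, then $K(\theta)<\infty$.
2. Suppose that $\sigma>0$ on $\Theta$. A realization satisfying (1.2) with a proper derivative exists if and only if B1 and B2 hold.
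3. For any $\sigma\ge0$, an adapted realization satisfying (1.2) with a proper derivative exists if and only if B1, B2 and B3 hold.

**Remark 2.1.** Suppose that $\int_{|z|\le1}|z|F\bar p\,d\nu<\infty$. Then $\sup_\theta|J_\theta|$ is Lebesgue integrable and dominates $(v_\theta^2\wedge1)p_\theta n$. Hence B3 is automatic, and part 2 holds without a Brownian part.

For an unknown intensity, neither continuity nor properness has to be assumed.

**Corollary 2.1.** Let $\nu_\theta=\theta\nu$, where $\Theta\subset(0,\infty)$ and $\nu$ is any Lévy measure with $\int_{|z|>1}|z|^q\,d\nu<\infty$. If $\sigma>0$ or $\int_{|z|\le1}|z|\,d\nu<\infty$, some realization satisfies (1.2) if and only if (1.3) holds. In all cases, some adapted realization satisfies (1.2) if and only if (1.3) and (1.4) hold.

*Proof.* Here $f_\theta=1/\theta$, and $|v_\theta|=m/\theta$ on $\{n>0\}$. So B1 is (1.3), and under it $K<\infty$ is (1.4). Continuity of $I_\epsilon$ and $K$ follows by dominated convergence. Apply Theorem 2.1 and Remark 2.1. ∎

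**Remark 2.2.** Suppose that (1.2) holds and that $h$ is measurable and Lipschitz for $\|\cdot\|$. If $G=\partial_uh(X^{\theta_0}+uY^{\theta_0})|_{u=0}$ exists almost surely, dominated convergence gives $\dot H(\theta_0)=\mathbb EG$. As in [14], $\gamma_n^{-1}(\widehat\theta_n-\theta_0)\to Z$ in law then implies $\gamma_n^{-1}(H(\widehat\theta_n)-H(\theta_0))\to\mathbb E[G]Z$. Adaptedness plays no role here.

### 2.2 Necessity of the conditions

Suppose that a realization has derivative $Y$ in $\mathcal S^q$ at $\theta$, and write $X=X^\theta$. For a Borel set $A\subset E$, put

$$
R(A)=\sup_{t:\,\Delta X_t\in A}|\Delta Y_t|,\qquad Q(A)=\Big(\sum_{t:\,\Delta X_t\in A}|\Delta Y_t|^2\Big)^{1/2},\qquad K_A=\int_A(v_\theta^2\wedge1)\,d\nu_\theta,
$$

with $\sup\emptyset=0$.

**Lemma 2.1.** We have $J_\theta=0$ a.e. on $\{n=0\}$. Moreover,

$$
\|v_\theta\mathbf 1_A\|_{L^q(\nu_\theta)}\lesssim\|R(A)\|_q\quad\text{if }\nu_\theta(A)\le1, \tag{2.1}
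$$

$$
K_A\wedge\sqrt{K_A}\lesssim\|Q(A)\|_q\quad\text{for every }A. \tag{2.2}
$$

*Proof.* Let $\varphi\in C_c(E)$ and $g(z)=\int_0^z\varphi$. The function $s\mapsto\mathbb E\sum_tg(\Delta X^s_t)=\int g\,d\nu_s$ has derivative $\int\varphi J_\theta\,dz$ at $\theta$.

Choose $\delta>0$ with $g=0$ on $[-\delta,\delta]$, and let $M_s$ count the jumps of $X^s$ outside this interval. The difference quotient of $\sum_tg(\Delta X^s_t)$ is bounded by

$$
2\|\varphi\|_\infty(M_{\theta+u}+M_\theta)\,\|X^{\theta+u}-X\|/|u|.
$$

The $M_s$ are Poisson variables with bounded means, so this is uniformly integrable by Hölder's inequality. Once $\|X^{\theta+u}-X\|<\delta/4$, only the finitely many times with $|\Delta X_t|>\delta/2$ contribute. The quotient therefore converges in probability to $\sum_t\varphi(\Delta X_t)\Delta Y_t$, and

$$
\int\varphi J_\theta\,dz=\mathbb E\sum_t\varphi(\Delta X_t)\Delta Y_t. \tag{2.3}
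$$

Both sides are integrals against signed Radon measures, so (2.3) extends to bounded Borel $\varphi$ with compact support in $E$. Thus $J_\theta\,dz\ll\nu$. This gives the first assertion and $J_\theta\,dz=v_\theta\,d\nu_\theta$.

Let $\varphi$ vanish off $A$, and put $q'=q/(q-1)$. The right side of (2.3) is at most $\|N(|\varphi|)\|_{q'}\|R(A)\|_q$ in modulus. If $\nu_\theta(A)\le1$, the first factor is $\lesssim\|\varphi\|_{L^{q'}}$ by (1.5). Duality gives (2.1).

By Cauchy–Schwarz, the right side is also at most $\|N(\varphi^2)\|_{q'}^{1/2}\|Q(A)\|_q$. For relatively compact $A$, take
$$
\varphi=\operatorname{sgn}(v_\theta)(|v_\theta|\wedge1)\mathbf 1_A/(1\vee\sqrt{K_A}).
$$
Then $|\varphi|\le1$ and $\int\varphi^2d\nu_\theta\le1$, which yields (2.2). General $A$ follow by monotone convergence. ∎

*Proof of Theorem 2.1, part 1.* Suppose that $\nu_\theta(|v_\theta|>\epsilon)=\infty$. The measure has no atoms on this set and is finite away from zero. So there are sets $A_j\subset\{|v_\theta|>\epsilon,\ |z|<1/j\}$ of measure one.

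Since $Y$ is càdlàg, $R(A_j)\to0$ almost surely, and $R(A_j)\le2\|Y\|$. This contradicts (2.1). Hence $\{|v_\theta|>\epsilon\}$ is a finite union of sets of measure at most one, and (2.1) gives $I_\epsilon(\theta)<\infty$.

For an adapted realization, $Y_t-\dot\mu(\theta)t$ is an $\mathcal S^q$-limit of martingales. The Burkholder–Davis–Gundy (BDG) inequality gives $Q(E)\in L^q$, so $K(\theta)<\infty$ by (2.2). ∎

*Proof of necessity in parts 2 and 3.* Assume (1.2) with a proper derivative, and let $\theta_j\to\theta$. An index $j$ refers to $\theta_j$, and objects without an index refer to $\theta$. Put

$$
D_j=\{|v_j|>\epsilon\}\cap\{|v_j|^qp_j>2|v|^qp\,\mathbf 1_{\{|v|>\epsilon/2\}}\}.
$$

Then $\mathbf 1_{D_j}\to0$ pointwise. By dominated convergence, the part of $I_\epsilon(\theta_j)$ outside $D_j$ tends to $I_\epsilon(\theta)$.

Choose $A_j\subset D_j$ with $\nu_j(A_j)=1\wedge\nu_j(D_j)$. For each $\delta>0$ we have $\nu_j(A_j\cap\{|z|>\delta\})\to0$. With probability tending to one, therefore,

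$$
R_j(A_j)\le\sup\{|\Delta Y_t|:|\Delta X_t|\le2\delta\}+2\|Y^{\theta_j}-Y\|.
$$

The supremum tends to zero with $\delta$ because $Y$ is proper. As $\|Y^{\theta_j}\|^q$ is uniformly integrable, $\|R_j(A_j)\|_q\to0$. By (2.1),
$$
\epsilon^q\nu_j(A_j)\le\int_{A_j}|v_j|^q\,d\nu_j\to0.
$$
So eventually $A_j=D_j$ up to a null set, and the part of $I_\epsilon(\theta_j)$ on $D_j$ tends to zero. This proves B2.

In the adapted case, BDG gives $\|(\sum_t|\Delta Y_t^{\theta_j}-\Delta Y_t|^2)^{1/2}\|_q\to0$. Using properness again,

$$
\limsup_j\|Q_j(\{0<|z|\le\delta\})\|_q\le\|Q(\{0<|z|\le2\delta\})\|_q\to0\qquad(\delta\to0).
$$

By (2.2), this controls the part of $K(\theta_j)$ on $\{|z|\le\delta\}$. The remaining part converges by dominated convergence, which proves B3. ∎

## 3 Adapted derivative processes

### 3.1 Construction by inverse Lévy measures

We use the representation of Ferguson and Klass [6], which also underlies the comonotonic coupling of [9]. For $x>0$, put

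$$
\rho_\theta(\pm x)=\pm\int_0^\infty\mathbf 1_{\{U_\theta(\pm z)>x\}}\,dz,\qquad \eta_\theta=v_\theta\circ\rho_\theta.
$$

The image of Lebesgue measure under $\rho_\theta$, restricted to $E$, is $\nu_\theta$. Let $\Pi$ be a Poisson measure with intensity $dt\,dx$, independent of $W$. The next result completes part 3 of Theorem 2.1.

**Theorem 3.1.** Under B1–B3, condition (1.2) holds for

$$
X^\theta_t=\mu(\theta)t+\sigma(\theta)W_t+\int_0^t\!\!\int\rho_\theta\,d\widetilde\Pi,\qquad
Y^\theta_t=\dot\mu(\theta)t+\dot\sigma(\theta)W_t+\int_0^t\!\!\int\eta_\theta\,d\widetilde\Pi,
$$

and $Y^\theta$ is proper.

*Proof.* Let $\mathcal B$ be $L^2\cap L^q$ if $q\ge2$ and $L^2+L^q$ if $q<2$. By (1.5), it suffices to show that $\rho_\theta$ is $C^1$ in $\mathcal B$ with derivative $\eta_\theta$. Let $\Psi(x)$ equal $x^2$ for $|x|\le1$ and $|x|^q$ otherwise. Then $g_j\to0$ in $\mathcal B$ if and only if $\int\Psi(g_j)\to0$.

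We first show that $\eta_\theta$ is continuous in $\mathcal B$. For $g\in C_c(E)$,

$$
\Psi(v_s-g)p_s\lesssim\big[(v_s^2\wedge1)+(|v_s|-\tfrac12)_+^q+\Psi(g)\big]p_s.
$$

The right side and its $\nu$-integral are continuous in $s$. By generalized dominated convergence,
$$
\int\Psi(\eta_s-g\circ\rho_s)\,dx=\int\Psi(v_s-g)\,d\nu_s
$$
is continuous in $s$. By choosing $g$, we can thus make it arbitrarily small near a given $\theta$. Also $\rho_s(x)\to\rho_\theta(x)$ for all but countably many $x$ as $s\to\theta$, and the functions $g\circ\rho_s$ are uniformly bounded with uniformly bounded supports. Continuity follows.

Next let $\psi\in C_c((0,\infty))$. If $\rho_s(x)>0$ is not an atom of $\nu$, then $U_s(\rho_s(x))=x$. Since $v_s$ vanishes at atoms,

$$
\int\psi\,(\rho_{\theta'}-\rho_\theta)\,dx
=\int_0^\infty\!\!\int_{U_\theta(z)}^{U_{\theta'}(z)}\psi(x)\,dx\,dz
=\int_\theta^{\theta'}\!\!\int_0^\infty\psi(U_s)J_s\,dz\,ds
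=\int_\theta^{\theta'}\!\!\int\psi\,\eta_s\,dx\,ds.
$$

The last equality, with absolute values, justifies Fubini's theorem. The negative half-line is treated in the same way, so $\rho_{\theta'}-\rho_\theta=\int_\theta^{\theta'}\eta_s\,ds$ in $\mathcal B$. Finally, $\eta_\theta=0$ wherever $\rho_\theta=0$, so $Y^\theta$ is proper. ∎

### 3.2 Stochastic differential equations with an unknown Lévy measure

**Corollary 3.1.** Let $q\ge2$, let $X^\theta,Y^\theta$ be as in Theorem 3.1, and let $a,c$ be $C^1$ with bounded derivatives. The solution of
$$
dV^\theta=a(V^\theta)\,dt+c(V^\theta_-)\,dX^\theta,\qquad V_0^\theta=x,
$$
satisfies (1.2). Its derivative solves

$$
d\dot V=a'(V^\theta)\dot V\,dt+c'(V^\theta_-)\dot V_-\,dX^\theta+c(V^\theta_-)\,dY^\theta,\qquad \dot V_0=0. \tag{3.1}
$$

*Proof.* For $Z_t=\alpha t+\beta W_t+\int_0^t\!\int g\,d\widetilde\Pi$ and predictable $G$, Kunita's inequality gives

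$$
\Big\|\int G\,dZ\Big\|_q^q\lesssim(|\alpha|+|\beta|+\|g\|_{\mathcal B})^q\int_0^1\mathbb E|G_t|^q\,dt.
$$

The quotient $(V^{\theta+u}-V^\theta)/u$ solves (3.1) with two changes. The coefficients $a',c'$ are averaged between $V^\theta$ and $V^{\theta+u}$, and the last term becomes $c(V_-^{\theta+u})\,d(X^{\theta+u}-X^\theta)/u$.

Gronwall's inequality bounds the quotients in $\mathcal S^q$. As $(\theta,u)\to(\theta_0,0)$, the averaged coefficients therefore converge boundedly in probability. The triples $(\alpha,\beta,g)$ of the integrators converge by the preceding proof. A second use of Gronwall's inequality shows that the quotients converge to the solution of (3.1) at $\theta_0$. Compactness of $\Theta$ gives (1.2). ∎

## 4 Anticipating derivative processes

We now assume $\sigma>0$, B1 and B2, and prove sufficiency in part 2 of Theorem 2.1.

### 4.1 From derivatives of laws to derivatives of processes

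Below, $\ell$ denotes a finite real linear combination of evaluations $x\mapsto x_t$.

**Lemma 4.1.** Let $\theta\mapsto\bar X^\theta$ and $\theta\mapsto\bar Y^\theta$ be continuous in $\mathcal S^q$. Suppose that $\bar Y^\theta=\Phi_\theta(\bar X^\theta)$ for a measurable $\Phi_\theta$, that $\bar Y^\theta$ jumps only when $\bar X^\theta$ does, and that

$$
\partial_\theta\,\mathbb Ee^{i\ell(\bar X^\theta)}=\mathbb E\big[i\ell(\bar Y^\theta)e^{i\ell(\bar X^\theta)}\big]\quad\text{for every }\ell. \tag{4.1}
$$

Then the laws of the $\bar X^\theta$ have a realization satisfying (1.2) with a proper derivative.

*Proof.* We use the superposition principle of Ambrosio and Trevisan [3, Theorem 7.1]. Let $(\pi_\theta)$ be weakly continuous probability measures on $\mathbb R^\infty$, and let $c_j(\theta,x)$ be Borel functions in $L^1(d\pi_\theta\,d\theta)$. Suppose that $\partial_\theta\int g\,d\pi_\theta=\int\sum_jc_j\partial_jg\,d\pi_\theta$ for all cylindrical $g\in C_b^1$. The principle provides a process $(\gamma^\theta)$ with marginals $\pi_\theta$ whose coordinates are absolutely continuous and satisfy $\dot\gamma^\theta_j=c_j(\theta,\gamma^\theta)$ a.e.

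Take as coordinates the values at rational times. Let $c_t(\theta,x)$ be a jointly Borel version of $\mathbb E[\bar Y^\theta_t\mid\bar X^\theta=x]$. The hypothesis follows from (4.1) by Fourier inversion and approximation. Each $\gamma^\theta$ is almost surely the restriction of a càdlàg path $X^\theta$. Put $Y^\theta=\Phi_\theta(X^\theta)$. By Minkowski's inequality, $X^\theta$ is Lipschitz in $\mathcal S^q$ and

$$
\|X^{\theta+u}-X^\theta-uY^\theta\|_q\le\Big|\int_\theta^{\theta+u}\|Y^s-Y^\theta\|_q\,ds\Big|.
$$

It remains to prove that $Y^\theta$ is continuous in $\mathcal S^q$. Let $\theta_j\to\theta$, and write $Z^j=(X^{\theta_j},Y^{\theta_j})$ and $Z=(X,Y)=(X^\theta,Y^\theta)$. Then $Z^j\to Z$ in law in the Skorokhod space of $\mathbb R^2$-valued paths.

In any limit in law $(Z',Z)$ of $(Z^j,Z)$, the first components agree. The second components are the same function of the first, so $Z'=Z$. Hence $Z^j\to Z$ in probability, and almost surely along a subsequence.

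Choose time changes $\lambda_j\to\mathrm{id}$ with $\|Z^j-Z\circ\lambda_j\|\to0$. We may also assume $\|X^{\theta_j}-X\|\to0$, so $\|X\circ\lambda_j-X\|\to0$. This forces $\lambda_j(t)=t$ eventually at each jump time of $X$, hence at each jump time of $Y$. Therefore $\|Y\circ\lambda_j-Y\|\to0$, and so $\|Y^{\theta_j}-Y\|\to0$. Uniform integrability of $\|\bar Y^{\theta_j}\|^q$ finishes the proof. ∎

### 4.2 Construction of the derivative

Choose a constant $\sigma_0>0$ with $2\sigma_0^2<\min\sigma^2$. We can split (1.1) into three independent processes. The first is $\mu(\theta)t+(\sigma(\theta)^2-2\sigma_0^2)^{1/2}W_t$. The other two carry the positive and the negative jumps, each with Brownian coefficient $\sigma_0$. By Scheffé's lemma, B2 implies that

$$
\theta\mapsto(|v_\theta|-\epsilon)_+^q\,p_\theta\quad\text{is continuous in }L^1(\nu). \tag{4.2}
$$

So B1 and B2 hold on each half-line. We may thus assume that $\mu=0$, that $\sigma$ is constant and that $\nu$ is carried by $(0,\infty)$.

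Take a Poisson measure with intensity $dt\,\nu(dz)\,dx$, $x>0$, and let $N$ retain the points with $x\le p_\theta(z)$. With one Brownian motion $W$, this defines a family $\bar X^\theta$, which is continuous in $\mathcal S^q$ by (1.5). We construct $\bar Y^\theta$ as in Lemma 4.1, usually omitting $\theta$. All estimates are uniform in $\theta$.

The natural candidate $\int v\,\mathbf 1_t\,d\widetilde N$ diverges when $K=\infty$. We shall subtract a steep ramp from each step $\mathbf 1_t$, leaving a short spike, and absorb the ramp into $W$. Exchanging a path perturbation for a Cameron–Martin weight is a familiar device of Malliavin calculus; cf. Fournié *et al.* [7]. The ramp is placed before or after $t$, depending on the larger jumps, so that spikes of different scales do not accumulate.

**Scales.** Put $r=q\vee4$ and

$$
\delta_k=2^{-(5/4)^k},\qquad \tau_k=\delta_k^{3/2},\qquad \epsilon_j=2^{-j}.
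$$

By A2, (4.2) and compactness of $\Theta$, there are positive integers $k_1<k_2<\cdots$ such that, for all $\theta$,

$$
\sum_{k\ge k_j}\delta_k^{1/(8r)}\le\epsilon_j,\qquad
\int_{z\le\delta_{k_j}}z^2(F+F^2)\bar p\,d\nu\le\epsilon_j^r,\qquad
\big\|(|v|-\epsilon_j)_+\mathbf 1_{\{z\le\delta_{k_j}\}}\big\|_{L^1\cap L^q(\nu_\theta)}\le\epsilon_j. \tag{4.3}
$$

We call $\{k:k_j\le k<k_{j+1}\}$ the $j$-th *block*.

**Layers of the flux.** By A2, $|J(z)|\vee|J(z-)|\le c_0(z\wedge1)^{-2}$ for some $c_0>0$. Let $L_k=c_0\delta_k^{-2}$, $\psi(y)=(y-1)_+\wedge1$ and

$$
\phi_k(x)=\int_0^x[\psi(y/L_k)-\psi(y/L_{k+1})]\,dy.
$$

For $k\ge k_1$ and a sign $\varsigma=\pm1$, which we omit from the notation, define

$$
J_k=\varsigma\phi_k(\varsigma J),\qquad v_k=\frac{J_k}{p_\theta n}\mathbf 1_{\{n>0\}},\qquad
f_k(z)=f(z)\int_0^1\phi_k'\big(\varsigma[yJ(z)+(1-y)J(z-)]\big)\,dy.
$$

We have $dJ=-f\,d\nu_\theta$. The chain rule for functions of bounded variation [1, Theorem 3.96] gives $dJ_k=-f_k\,d\nu_\theta$. Together with B1, this yields

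$$
J_k(z)=\int_{(z,\infty)}f_k\,d\nu_\theta,\qquad v_k\,d\nu_\theta=J_k\,dz. \tag{4.4}
$$

The functions $J_k,v_k,f_k$ vanish for $z>\delta_k$. Moreover, $\sum_{k,\varsigma}|v_k|\le|v|$ and $\sum_{k,\varsigma}|f_k|\le|f|$. Since $|J_k|\le2L_{k+1}\wedge c_0z^{-2}$,

$$
\tau_k\int|J_k|\,dz\lesssim\delta_k^{1/4},\qquad \int_0^{\delta_k^3}|J_k|\,dz\lesssim\delta_k^{1/2}. \tag{4.5}
$$

Let $J_*,v_*,f_*$ be what remains of $J,v,f$ after subtracting all layers of both signs. They also satisfy (4.4), and $|J_*|\le|J|\wedge2L_{k_1}$. By A2 and B1, $v_*\in L^1\cap L^q(\nu_\theta)$. Put $Y_*=\int v_*\mathbf 1_t\,d\widetilde N$.

**Ramps and spikes.** Fix a sign and an index $k$ in block $j$. Write $\epsilon=\epsilon_j$ and $\tau=\tau_k$. Given a function $\lambda=\lambda_k$ with values in $[0,1]$ and equal to one on $[0,\tau)$, define the paths

$$
\kappa_t(s)=\frac1\tau\int_0^\tau\big[\lambda(t)\mathbf 1_{\{t\le s-y\}}+(1-\lambda(t))\mathbf 1_{\{t\le s+y\}}\big]dy,\qquad \xi_t=\mathbf 1_t-\kappa_t. \tag{4.6}
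$$

Then $\kappa_t(0)=0$ and $\int(\kappa_t')^2ds\le1/\tau$. The spike $\xi_t$ vanishes outside $[t-\tau,t+\tau]$ and satisfies $|\xi_t|\le1$. It is nonnegative if $\lambda(t)=1$ and nonpositive if $\lambda(t)=0$.

We choose $\lambda_k$ recursively. Put

$$
w_k=(|v_k|\wedge\epsilon)\mathbf 1_{\{z>\delta_k^3\}},\qquad S_k=\int w_k(z)\,\xi_t\,N(dt,dz),\qquad
Z_k=\sum_{\substack{k_j\le l<k\\ l\equiv k\ (\mathrm{mod}\ 18)}}S_l,
$$

and set

$$
\lambda_k(t)=\Big(\frac{1-Z_k(t)/\epsilon}{2}\Big)_+\wedge1,\qquad t\ge\tau_k.
$$

Since $(5/4)^{18}>48$, we have $\delta_l\ge\delta_k^{1/48}$ for $l\le k-18$. By induction, $Z_k$ and $\lambda_k$ depend only on the jumps larger than $\delta_k^{1/16}$. In particular, they are independent of $W$ and of the jumps of size at most $\delta_k$.

**The process.** For $0\le z\le\delta_k$, put

$$
\mathcal E_{t,z}=\exp\Big(-\frac z\sigma\int_0^1\kappa_t'\,dW-\frac{z^2}{2\sigma^2}\int_0^1(\kappa_t')^2ds\Big),\qquad G_{t,z}=\int_0^z\mathcal E_{t,y}\,dy.
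$$

The $4/9$-Hölder norm of $W$ has Gaussian tails, and $\delta_k\tau_k^{-5/9}=\delta_k^{1/6}$. Hence there is a function $\Gamma$ of $W$, with moments of all orders, such that

$$
|\mathcal E_{t,z}-1|\le\delta_k^{1/6}\,\Gamma\quad\text{for all }k,\ t\text{ and }z\le\delta_k. \tag{4.7}
$$

Define $Y_k=Y_k^1+Y_k^2+Y_k^3+Y_k^4$ by

$$
\begin{aligned}
Y_k^1&=\int v_k(z)\,\mathcal E_{t,z}\,\xi_t\,N(dt,dz), &
Y_k^2&=-\int J_k\,dz\int_0^1\xi_t\,dt,\\
Y_k^3&=\int f_k(z)\,G_{t,z}\,\kappa_t\,\widetilde N(dt,dz), &
Y_k^4&=\int f_k(z)(G_{t,z}-z)\,\kappa_t\,dt\,\nu_\theta(dz).
\end{aligned}
$$

The Poisson integrals are taken conditionally on $W$ and the jumps larger than $\delta_k$. Under this conditioning their integrands are deterministic.

**Lemma 4.2.** Let $h=e^{i\ell(\bar X^\theta)}$ and $a_t=\ell(\mathbf 1_t)$. Then

$$
\mathbb E[i\ell(Y_k)h]=\mathbb E[h]\int_0^1\!\!\int(e^{iza_t}-1-iza_t)f_k(z)\,\nu_\theta(dz)\,dt.
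$$

The same identity holds for $Y_*$ and $f_*$.

*Proof.* Write $a=a_t$ and $b=\ell(\kappa_t)$. Adding a point $(t,z)$ to $N$ multiplies $h$ by $e^{iza}$. It leaves $\kappa$ unchanged when $z\le\delta_k$. The Cameron–Martin formula gives

$$
\mathbb E[h\,\mathcal E_{t,z}\mid N]=e^{-izb}\,\mathbb E[h\mid N],\qquad
\mathbb E[h\,ibG_{t,z}\mid N]=(1-e^{-izb})\,\mathbb E[h\mid N].
$$

By Mecke's formula,

$$
\mathbb E[i\ell(Y_k^1+Y_k^2)h]=\mathbb E\Big[h\int_0^1\!\!\int i(a-b)\big(e^{iz(a-b)}-1\big)J_k(z)\,dz\,dt\Big].
$$

Apply (4.4) and Fubini's theorem here, and Mecke's formula to $Y_k^3$. The contributions of $Y_k^1+Y_k^2$, $Y_k^3$ and $Y_k^4$ then have the form $\mathbb E[h\iint g\,f_k\,d\nu_\theta\,dt]$, where $g$ is respectively

$$
e^{iz(a-b)}-1-iz(a-b),\qquad (1-e^{-izb})(e^{iza}-1),\qquad 1-e^{-izb}-izb.
$$

Each of these is $O(z^2)$, and their sum is $e^{iza}-1-iza$. For $Y_*$, use the first computation with $b=0$. ∎

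### 4.3 Estimates in the supremum norm

In the next two lemmas, sums and maxima run over block $j$ for one fixed sign, and $\epsilon=\epsilon_j$. Put

$$
T_k=\sup_s\int_{|t-s|\le\tau_k}w_k(z)\,N(dt,dz).
$$

**Lemma 4.3.** We have $\|\max_kT_k\|_q\lesssim\epsilon$ and $\|\sum_kS_k\|_q\lesssim\epsilon$.

*Proof.* For an interval $I$ of length $\tau_k$, let $\Sigma=\epsilon^{-1}\int_{t\in I}w_k\,dN$. We have $0\le w_k\le\epsilon$, and $\epsilon\ge\delta_k^{1/8}$ by (4.3). The exponential formula and (4.5) give

$$
\mathbb E\,\delta_k^{-\Sigma/8}\le\exp\Big(\delta_k^{-1/8}\epsilon^{-1}\tau_k\int w_k\,d\nu_\theta\Big)\lesssim1.
$$

Covering $[0,1]$ by at most $2/\tau_k$ such intervals, we obtain

$$
\mathbb P(T_k>3\epsilon x)\lesssim\delta_k^{x/8-3/2}\le\delta_k2^{-(x-20)/8},\qquad x\ge20.
$$

Summing over $k$ proves the first assertion.

Let $M_k$ count the jumps larger than $\delta_k^{1/16}$, so that $\|M_k\|_q\lesssim\delta_k^{-1/8}$. Between these jumps, $Z_k$ is Lipschitz with constant at most
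$$
M_k\sum_{1\le l\le k-18}\tau_l^{-1}\lesssim M_k\delta_k^{-1/32}.
$$
Let $O_k$ be the set of times within distance $\tau_k$ of zero or of one of these jumps. For a suitable constant $c$,

$$
|Z_k(s)-Z_k(t)|\le\beta_k:=cM_k\delta_k\qquad(t\notin O_k,\ |s-t|\le\tau_k),
$$

and $\|\beta_k\|_q\lesssim\delta_k^{7/8}$.

The spikes with $t\in O_k$ contribute at most $\Lambda_k=\int_{t\in O_k}w_k\,dN$ to $\|S_k\|$. Given the jumps larger than $\delta_k$, the mean of $\Lambda_k$ is $\lesssim(M_k+1)\delta_k^{1/4}$. Since $w_k\le1$, (1.5) gives $\|\Lambda_k\|_q\lesssim\delta_k^{1/(8q)}$.

Now fix $s$. The remaining spikes sum to at most $T_k$ in modulus at $s$. If $Z_k(s)>\epsilon+\beta_k$, each of them that is nonzero at $s$ has $Z_k(t)>\epsilon$. It thus has $\lambda_k(t)=0$ and is nonpositive. Similarly, they are all nonnegative at $s$ if $Z_k(s)<-\epsilon-\beta_k$. Consequently,

$$
\|Z_k+S_k\|\le\max\{\|Z_k\|,\ \epsilon+\beta_k+T_k\}+\Lambda_k.
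$$

Iterating along each residue class modulo 18 yields

$$
\Big\|\sum_kS_k\Big\|\le18\Big(\epsilon+\max_kT_k+\sum_k(\beta_k+\Lambda_k)\Big).
$$

The second assertion follows from (4.3). ∎

**Lemma 4.4.** We have $\|\sum_kY_k\|_q\lesssim\epsilon$.

*Proof.* We treat the four terms in turn.

*First term.* Write $|v_k|=w_k+w_k'$. By (4.7),

$$
\|\varsigma Y_k^1-S_k\|\le\delta_k^{1/6}\Gamma T_k+(1+\Gamma)N(w_k').
$$

Since $\sum_k|v_k|\le|v|$,

$$
\sum_kw_k'\le(|v|-\epsilon)_+\mathbf 1_{\{z\le\delta_{k_j}\}}+\sum_k(|v_k|\wedge1)\mathbf 1_{\{z\le\delta_k^3\}}.
$$

By (4.3) and (4.5), the $L^1$ and $L^q$ norms of this function are $\lesssim\epsilon$. As $\Gamma$ is independent of $N$, Lemma 4.3 and (1.5) give $\|\sum_kY_k^1\|_q\lesssim\epsilon$.

*Second term.* By (4.5), $\|Y_k^2\|\lesssim\delta_k^{1/4}$. The sum is $\lesssim\epsilon$ by (4.3).

*Third term.* For conditionally deterministic $g$, put $M^g(s)=\int_{t\le s}g\,d\widetilde N$ for $s\in\mathbb R$. By (4.6),

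$$
\int g\,\kappa_t(s)\,d\widetilde N=\frac1\tau\int_0^\tau\big[M^{\lambda g}(s-y)+M^{(1-\lambda)g}(s+y)\big]dy. \tag{4.8}
$$

Decompose
$$
G_{t,z}\kappa_t=z\mathbf 1_t+(G_{t,z}-z)\kappa_t-z\xi_t.
$$
The first parts sum to the martingale $\int z(\sum_kf_k)\mathbf 1_t\,d\widetilde N$. Its $\mathcal S^r$ norm is $\lesssim\epsilon$ by (1.5), (4.3) and $zF\lesssim1$. The second part has norm $\lesssim\delta_k^{1/6}$ by (4.7), (4.8) and (1.5).

By (4.8) with $g=zf_k$, the last part is bounded by the largest oscillations of $M^{\lambda g}$ and $M^{(1-\lambda)g}$ over intervals of length $\tau_k$. Apply (1.5) on each interval of a grid of mesh $\tau_k$ and sum. Using $zF\lesssim z^{1/2}$, the $r$-th moment is at most a constant times

$$
\tau_k^{-1}\Big[\tau_k^{r/2}+\tau_k\int_{z\le\delta_k}|zF|^r\,d\nu_\theta\Big]\lesssim\tau_k^{r/2-1}+\delta_k^{(r-2)/2}\lesssim\delta_k.
$$

Thus $\|\sum_kY_k^3\|_r\lesssim\epsilon$ by (4.3).

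*Fourth term.* We claim that

$$
\Big\|\int_0^1(\mathcal E_{t,y}-1)\kappa_t\,dt\Big\|_r\lesssim y,\qquad y\le\delta_k. \tag{4.9}
$$

Condition on $N$. By (4.6), it suffices to bound $\sup_s|\int_0^s\alpha(t)(\mathcal E_{t,y}-1)\,dt|$ for $\alpha=\lambda$ and $\alpha=1-\lambda$. The variable $\mathcal E_{t,y}-1$ is centred and has $L^r$ norm $\lesssim y/\sqrt\tau$. It depends only on the increments of $W$ in $[t-\tau,t+\tau]$.

The integrals over the intervals of a grid of mesh $\tau$ therefore form three families of independent centred variables. Each variable has $L^r$ norm $\lesssim y\sqrt\tau$, so BDG bounds the maximal partial sums by a constant times $y$. An incomplete interval contributes at most a constant times $(\tau^{-1}(y\sqrt\tau)^r)^{1/r}\le y$. This proves (4.9).

Integrating (4.9) in $y$ gives $\|Y_k^4\|_r\lesssim\int z^2|f_k|\,d\nu_\theta$. The sum of these is $\lesssim\epsilon$ by (4.3). ∎

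*Proof of sufficiency in Theorem 2.1, part 2.* Define

$$
\bar Y^\theta=Y_*+\sum_{j\ge1}\ \sum_{\varsigma=\pm1}\ \sum_{k_j\le k<k_{j+1}}Y_k.
$$

By Lemma 4.4, the series in $j$ converges in $\mathcal S^q$, uniformly in $\theta$. Summing Lemma 4.2 and differentiating the Lévy–Khintchine formula gives (4.1).

The process $\bar Y^\theta$ is a function of $(W,N)$, hence of $\bar X^\theta$ by the Lévy–Itô decomposition. The terms $Y_k^2,Y_k^3,Y_k^4$ have continuous paths, and the others jump only at points of $N$. So $\bar Y^\theta$ jumps only when $\bar X^\theta$ does.

It remains to check that each term is continuous in $\theta$. Put $\iota_\theta=\mathbf 1_{\{x\le p_\theta(z)\}}$. The functions $zf_k\iota_\theta$ are continuous in $L^2\cap L^r(\nu\otimes dx)$ by dominated convergence. The functions $v_k\iota_\theta$ are continuous in $L^1\cap L^q$. Indeed, they converge a.e. along convergent parameter sequences. Their norms converge by (4.2), because $J_k$ has an integrable majorant free of $\theta$ and $|v_k|^q\lesssim|v_k|+(|v|-1)_+^q$. The same applies to $v_*\iota_\theta$.

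By induction on $k$, the processes $S_k$ and $\lambda_k$ are continuous in $\theta$ in probability, for the supremum norm. For fixed $k$, the same then holds, uniformly in $(t,z)$, for
$$
\kappa_t,\qquad \mathcal E_{t,z},\qquad G_{t,z}/z,\qquad (G_{t,z}-z)/z^2.
$$
These are bounded by a function of $W$ with moments of all orders. Dominated convergence, (1.5) and (4.8) now show that $Y_*$ and every $Y_k$ are continuous in $\mathcal S^q$. Lemma 4.1 completes the proof. ∎

**Remark 4.1.** Lemma 4.1 needs a scalar parameter, since the superposition principle fails in general for several parameters; see Lavenant [12].

## 5 Examples

**Example 5.1 (Compound Poisson jumps with unknown intensity).** By Corollary 2.1, with or without a Brownian part, the answer depends only on the jump size law.

| Jump size law | A derivative process exists in $L^q$ |
|---|---|
| Normal, or gamma with shape $a\le1$ | for every $q>1$ |
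| Gamma with shape $a>1$ | exactly for $q<a/(a-1)$ |
| Lognormal, or any discrete law | for no $q>1$ |

In the first row, $m$ is bounded. In the second, $m$ is bounded at infinity and $m^qn\asymp z^{-(a-1)(q-1)}$ near zero. For the lognormal law, $\int_0^1n^{1-q}dz=\infty$. A discrete law has $n=0$, which confirms the Poisson example of [14] for every coupling.

**Example 5.2 (Monotone Lévy densities).** Suppose that each $\nu_\theta$ has a density $n_\theta$ that is nonincreasing in $|z|$ on each half-line. Let $q\ge2$ and $\int(|zF|^2+|zF|^q)\bar p\,d\nu<\infty$. For $z>0$ and $s\in\{2,q\}$, monotonicity gives

$$
|v_\theta(z)|\,n_\theta(z)^{1/s}\le\int_z^\infty F\,(\bar pn)^{1/s}\,dy.
$$

The right side is free of $\theta$ and belongs to $L^s(dz)$ by Hardy's inequality. The negative half-line is similar, and $J_\theta$ vanishes where $n_\theta$ does. Thus B1–B3 hold by dominated convergence. Theorem 3.1 and Corollary 3.1 therefore apply to each parameter of the gamma, variance gamma and CGMY models, including the activity index.

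**Example 5.3 (Anticipation can be necessary).** Let $\sigma>0$ and $\nu_\theta=\theta\nu$, where

$$
\nu=\sum_{k\ge1}2^{\alpha k}\delta_{\{2^{-k}\}}+z^{-1-\beta}\mathbf 1_{(0,1)}(z)\,dz,\qquad 1<\alpha<2,\quad 0<\beta<\alpha,
$$

and $\delta_{\{z\}}$ is the unit mass at $z$. Near zero, $m(z)\asymp z^{1+\beta-\alpha}$, and $m$ is bounded away from the origin. For every $q>1$, Corollary 2.1 gives three regimes.

- If $\beta\le\alpha-1$, no realization has a derivative process.
- If $\alpha-1<\beta\le2(\alpha-1)$, some realization has one, but no adapted realization does.
- If $\beta>2(\alpha-1)$, an adapted realization has one.

**Example 5.4 (The Brownian part can be necessary).** Let $\Theta=[1,2]$, $\mu=0$, $a_k=e^{k^2}$ and $\nu_\theta=\theta\nu$, where

$$
\nu=\sum_{k\ge1}\frac{a_k}{z_k}\Big(\delta_{\{z_k\}}+k\mathbf 1_{(0,z_k)}(z)\,dz\Big).
$$

We choose decreasing $z_k\le1/k$ and numbers $u_k\downarrow0$ alternately. Given $z_1,\dots,z_k$, put $A_k=\{0,z_1,\dots,z_k\}$. Take $u_k$ so small that the points of $A_k$ are more than $4ku_k$ apart, and that the first $k$ densities give mass at most $1/k$ to the $2ku_k$-neighbourhood of $A_k$. Take all later $z_l$ so small that $z_{k+1}<u_k$ and $\int_{z\le z_{k+1}}z^2\,d\nu\le u_k^2/k$.

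On $(z_{k+1},z_k)$ we have $U\le4a_k/z_k$ and $n\ge ka_k/z_k$, so $m\le4/k$. Hence (1.3) holds, and for any constant $\sigma>0$ a derivative process exists for every $q>1$.

For $\sigma=0$, we claim that any couplings of $X\sim P_\theta$ and $X'\sim P_{\theta'}$ with $|\theta'-\theta|=u_k$ satisfy

$$
\mathbb P\big(\|X'-X\|>ku_k/20\big)\to1,\qquad k\to\infty. \tag{5.1}
$$

Thus no realization is differentiable at any point, even in probability. The obstruction is an exceptionally long gap, as in the law of Erdős and Rényi [5].

Call a jump *diffuse* if its size exceeds $z_{k+1}$ and is not in $A_k$. Such jumps occur at rate at most $4ka_k$. An interval of length $k/(8a_k)$ is free of them with probability at least $e^{-k^2/2}$, and $[0,1]$ contains $\lfloor8e^{k^2}/k\rfloor$ disjoint intervals of this length. With probability tending to one, the following therefore all hold:

- $X$ has no diffuse jump in some such interval $I$.
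- Neither process has a diffuse jump with size within $2ku_k$ of $A_k$.
- For both processes, the compensated sum of the jumps of size at most $z_{k+1}$ has supremum norm at most $u_k$, by Doob's inequality.

Suppose also that $\|X'-X\|\le ku_k/20$. Simultaneous jumps then differ by at most $ku_k/10$. So the jumps larger than $z_{k+1}$ of the two processes coincide on $I$. Their compensating drifts differ by
$$
u_k\int_{z>z_{k+1}}z\,d\nu\ge u_ka_k.
$$
The increment of $X'-X$ over $I$ is thus at least $u_k(k/8-4)$ in modulus. For large $k$ this exceeds $ku_k/10$, a contradiction. This proves (5.1).
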